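# When Is One Sample Enough? The Exact Exponent for Learning Ising Models under Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

One sample suffices to estimate the inverse temperature of a sparse Ising model. This can fail when the model is conditioned on a $k$-CNF formula in which each variable occurs up to $d$ times. On graphs of maximum degree $\Delta$, estimation was known to be possible for $k\gtrsim\Delta^3\log(d^2k)$ and impossible for $d\gtrsim2^k/k$. We determine the exact exponential rate: the critical degree is $\Lambda_\Delta^{k+o(k)}$, where $\Lambda_\Delta$ is an explicit constant given by the Bethe free energy of the $\Delta$-regular tree. Below this threshold, pseudolikelihood has error $O(n^{-1/2})$ on $n$ spins. Above it, there are instances on which exponentially many samples do not suffice. For weighted models of bounded width and nonvanishing interaction strength, the same statement holds with the Curie–Weiss free energy. The main tool is a sharp bound on the probability of any spin pattern, valid at every temperature.

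## 1 Introduction

Dependent data, such as the states of the nodes of a network, are often observed only once. For Ising models, one high-dimensional observation can still identify the inverse temperature [1–3]. The reason is that each spin, given the others, is a coin whose bias depends on that parameter.

Hard constraints can remove these coins, since the other spins may force a spin's value. Galanis, Kalavasis and Kandiros [4] studied this effect for product measures conditioned on a bounded-degree $k$-CNF formula. Chauhan and Panageas [5] extended the study to Ising models. For fixed graph degree, their result and the known lower bound show that the critical formula degree grows exponentially in $k$. The base of the exponential remained open. We therefore ask: ***At what formula degree does one sample stop revealing the temperature?***

There are two natural candidates for the base. Suppose the inverse temperature is at most $B$ and the interactions at each spin have total weight at most one. The local lemma, applied with worst-case conditional probabilities, suggests $1+e^{-2B}$. The satisfiability threshold suggests $2$. The answer lies strictly between them:

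$$
\Lambda_\Delta=\max_{0\le m\le1}g(m),\qquad
g(m)=\frac{(1+mt)^\Delta+(1-mt)^\Delta}{\big[(1+t)(1+m^2t)\big]^{\Delta/2}},\qquad t=\tanh\frac B\Delta. \tag{1}
$$

Three results give learnability below this threshold: the **Pattern Probability Bound (PPB)**, the **Solution Mass Bound (SMB)** and the **One-Sample Error Bound (OSEB)**. A fourth, the **Frozen-Energy Obstruction (FEO)**, gives impossibility above it. We then treat general weighted interactions.

## 2 Related Work

**One-Sample Estimation.** Chatterjee [1] proved consistency of Besag's pseudolikelihood estimator [6] for Ising models by bounding its score and its curvature. Refined rates and multiparameter versions appear in [2, 3]. We use the same estimator and the same two-part analysis.

**Learning under Hard Constraints.** For product measures with log-odds $\beta\in[-B,B]$, Galanis, Goldberg and Zhang [7] improved on [4]. They proved learnability for $d\le(1+e^{-B})^k/(ek)$, and impossibility for $d\ge k^3(1+e/(e^{|\beta|}-e))^k$ when $|\beta|>1$ and $k$ is even. For Ising models, Chauhan and Panageas [5] obtained error $O(\Delta^3/\sqrt n)$ when $k\gtrsim\Delta^3\log(d^2k)$. Their lower bound comes from uniquely satisfiable formulas, which need degree $\Theta(2^k/k)$, and they note that the sharper constructions for product measures do not transfer directly. Our lower bound uses a simplified form of the cyclic gadget of [7]. There the gadget makes one assignment dominant. Here it selects an exponentially large set of assignments with equal energy.

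**Bethe Bounds.** The loop series of Chertkov and Chernyak [8] expands a partition function around its Bethe approximation. Sudderth, Wainwright and Willsky [9] used the signs of its terms to prove lower bounds for attractive models, which Ruozzi [10] generalized. The Bethe value is asymptotically exact for ferromagnets on locally tree-like graphs [11]. These results control the probability of a complete configuration. We combine the sign argument with a monotone interpolation to control every partial configuration.

**Satisfiability Tools.** We use the witness trees of Moser and Tardos [12] and a weighted version of the coding argument of Paturi, Pudlák and Zane [13]. The term *spread* comes from the literature on thresholds [14].

## 3 Problem Setting and Preliminaries

**Ising Model.** Let $A$ be a symmetric $n\times n$ matrix with zero diagonal. Its *width* is $\max_i\sum_j|A_{ij}|$. For $\sigma\in\{\pm1\}^n$, put

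$$
H(\sigma)=\sum_{i<j}A_{ij}\sigma_i\sigma_j,\qquad \pi_\beta(\sigma)\propto e^{\beta H(\sigma)},\qquad \ell_i=(A\sigma)_i .
$$

Fix $B>0$ and an integer $\Delta\ge3$. The class $\mathcal G_\Delta$ consists of the matrices with entries in $\{0,\pm1/\Delta\}$ and between $1$ and $\Delta$ nonzero entries in each row. The factor $1/\Delta$ only sets the scale of $\beta$. Logarithms are natural.

**Hard Constraints.** In a *$(k,d)$-formula* $\Phi$, each clause has $k\ge3$ distinct variables and each variable occurs in at most $d$ clauses. We identify $+1$ with true. Let $\Omega$ be the set of solutions. The learner knows $A$, $\Phi$ and $B$, and observes one sample from $\mu_\beta=\pi_\beta(\cdot\mid\Omega)$, where $|\beta|\le B$.

**Estimator.** Let $\sigma^i$ be $\sigma$ with spin $i$ reversed. In a solution $\sigma$, spin $i$ is *flippable* if $\sigma^i\in\Omega$, and *blocked* otherwise. A blocked spin supplies the only true literal of some clause, which we call a *critical clause* for it. Let $f_i$ indicate that $i$ is flippable, and let $b(\sigma)$ count the blocked spins. The pseudolikelihood estimator is

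$$
\hat\beta\in\arg\max_{|x|\le B}\ \sum_i f_i\,\big(x\sigma_i\ell_i-\log\cosh(x\ell_i)\big). \tag{2}
$$

It is computed by one pass over $A$ and $\Phi$, followed by bisection.

**The Central Question: The Critical Degree.** Call $(k,d)$ *learnable* over a class $\mathcal A$ if some estimator converges to $\beta$ in probability as $n\to\infty$, uniformly over $A\in\mathcal A$, satisfiable $(k,d)$-formulas and $|\beta|\le B$. No computational restriction is imposed. We want the growth rate of

$$
d_k^*(\mathcal A)=\sup\{d:\ (k,d)\text{ is learnable over }\mathcal A\}.
$$

## 4 Key Theoretical Results

**Roadmap.** PPB shows that no spin pattern is too likely. SMB deduces that the solutions carry substantial mass. OSEB turns this mass into flippable spins and an error bound. FEO shows that the resulting exponent is optimal.

**Assumptions.** The positive results use three conditions.

- **A1. Bounded Width.** The width of $A$ is at most $1$, and $|\beta|\le B$.
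- **A2. Spread.** For some $\Lambda\in(1,2]$, we have $\pi_\beta(\sigma_S=y)\le\Lambda^{-|S|}$ for all $S\subseteq[n]$ and $y\in\{\pm1\}^S$.
- **A3. Interaction Strength.** For some $\gamma\in(0,1]$, we have $\|A\|_F^2\ge\gamma n$.

Every $A\in\mathcal G_\Delta$ satisfies A1, and A3 with $\gamma=\Delta^{-2}$. Our first theorem supplies A2.

### 4.1 Pattern Probability Bound (PPB)

**Theorem 4.1 (PPB).** *For all $A\in\mathcal G_\Delta$, $|\beta|\le B$, $S\subseteq[n]$ and $y\in\{\pm1\}^S$,*

$$
\pi_\beta(\sigma_S=y)\le\Lambda_\Delta^{-|S|}.
$$

Multiplying worst-case conditional probabilities gives the weaker base $g(1)=1+e^{-2B}$. The difficulty in improving it is that fixing $S$ also polarizes the spins outside $S$. We control that response along a path of expansions whose terms are all nonnegative (detailed proof in Appendix B).

### 4.2 Solution Mass Bound (SMB)

**Theorem 4.2 (SMB).** *Assume A1 and A2, and let $4kd\le\Lambda^k$. Then every $(k,d)$-formula satisfies*

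$$
\pi_\beta(\Omega)\ge e^{-\kappa n},\qquad \kappa=(2B+2)\sqrt{6d\Lambda^{-k}}.
$$

Disjoint clauses are dependent under $\pi_\beta$, and A2 need not survive conditioning. We therefore draw an Ising configuration and repair it by local resampling. The analysis of the repair needs only unconditional pattern probabilities (detailed proof in Appendix C).

### 4.3 One-Sample Error Bound (OSEB)

**Theorem 4.3 (OSEB).** *There are $c,C>0$, depending only on $B$, with the following property. Assume A1–A3, and let $d\le c\gamma^2k^{-4}\Lambda^k$. For every $(k,d)$-formula and every $\delta\in(0,1)$,*

$$
\mu_\beta\Big(|\hat\beta-\beta|>\frac{C}{\gamma\sqrt{\delta n}}\Big)\le\delta+2e^{-c\gamma n/k}.
$$

On $\mathcal G_\Delta$, the error is $O_{B,\delta}(\Delta^2/\sqrt n)$ and the condition reads

$$
k\log\Lambda_\Delta\ge\log d+4\log(k\Delta)+O_B(1).
$$

The proof shows that a formula with this much solution mass blocks few spins, while many spins have nonnegligible local fields (detailed proof in Appendix D).

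### 4.4 Frozen-Energy Obstruction (FEO)

**Theorem 4.4 (FEO).** *For every $\varepsilon>0$, there are $k_0$ and $\zeta\in(0,B]$, depending only on $\varepsilon,B,\Delta$, with the following property. Let $k\ge k_0$ and $d\ge(\Lambda_\Delta+\varepsilon)^k$. For infinitely many $n$, there are a connected ferromagnetic $A\in\mathcal G_\Delta$ and a satisfiable $(k,d)$-formula such that*

$$
\|\mu_\beta-\mu_{\beta'}\|_{\mathrm{TV}}\le4e^{-\zeta n}\qquad\text{for all }\beta,\beta'\in[B-\zeta,B].
$$

The formula has two kinds of solutions. Those of the first kind all have the same energy, so they carry no information about $\beta$. Those of the second kind contain atypically few copies of a local pattern, so their total weight is exponentially smaller (detailed proof in Appendix E). Even $e^{\zeta n/2}$ independent samples cannot distinguish $B$ from $B-\zeta$ with nonvanishing advantage.

### 4.5 The Threshold

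Theorems 4.1 and 4.3 give the lower bound below, and Theorem 4.4 gives the upper bound.

**Theorem 4.5 (Exact Exponent).** *For every $B>0$ and $\Delta\ge3$, as $k\to\infty$,*

$$
\big\lfloor c\,(k\Delta)^{-4}\Lambda_\Delta^k\big\rfloor\le d_k^*(\mathcal G_\Delta)\le(\Lambda_\Delta+o(1))^k .
$$

*In particular, $d_k^*(\mathcal G_\Delta)^{1/k}\to\Lambda_\Delta$.*

**Remark.** The quantity $\log\Lambda_\Delta+B/2$ is the Bethe free energy per vertex at coupling $B/\Delta$. By Lemma B.1,

$$
\Lambda_\Delta=2(1+t)^{-\Delta/2}\quad\text{exactly when}\quad(\Delta-1)t\le1 .
$$

The learning exponent is therefore nonanalytic at the critical temperature of the $\Delta$-regular tree.

## 5 Weighted Interaction Model

Many Ising models have unequal couplings and unbounded degrees. We now keep only the bounds on width and interaction strength.

### 5.1 Bounded-Width Interactions

For $\gamma\in(0,1)$, let $\mathcal W_\gamma$ consist of all interaction matrices of width at most $1$ with $\|A\|_F^2\ge\gamma n$. Define

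$$
\Lambda_\infty=\max_{0\le m\le1}2\cosh(Bm)\,e^{-B(1+m^2)/2}.
$$

Then $\log\Lambda_\infty+B/2$ is the Curie–Weiss free energy, and $\Lambda_\infty=2e^{-B/2}$ for $B\le1$. At $B=1$, for example,

$$
1+e^{-2B}\approx1.135,\qquad \Lambda_\infty\approx1.213,\qquad \Lambda_3\approx1.317 .
$$

### 5.2 Theoretical Guarantees for the Weighted Model

**Theorem 5.1 (Weighted PPB).** *Under A1, condition A2 holds with $\Lambda=\Lambda_\infty$.*

**Theorem 5.2 (Weighted Exact Exponent).** *For every $B>0$ and $\gamma\in(0,1)$, we have $d_k^*(\mathcal W_\gamma)^{1/k}\to\Lambda_\infty$ as $k\to\infty$.*

Both proofs are in Appendix F.

## 6 Conclusion

The exponential rate of the one-sample learning threshold is set by the most likely spin patterns in the model class. It equals an explicit Bethe quantity for bounded degree and a Curie–Weiss quantity for bounded width. In both cases pseudolikelihood attains the optimal exponent, so unlimited computation does not improve it.

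## Appendix A. Consequences of the Assumptions and Cited Tools

Put $\lambda=1+e^{-2B}$. Under A1, we have $|\ell_i|\le1$ and $|H|\le n/2$. Reversing one spin changes $\log\pi_\beta$ by at most $2B$. Hence, given any set of other spins, each value of $\sigma_i$ has $\pi_\beta$-probability at most $1/\lambda$.

**Fact A.1 (Griffiths' comparison inequality [15]).** Let $\mathbb E_J$ refer to the measure proportional to $\exp(\sum_{i<j}J_{ij}\sigma_i\sigma_j)$. If $|J_{ij}|\le J'_{ij}$ for all $i,j$, then for every set $I$,

$$
\Big|\mathbb E_J\prod_{i\in I}\sigma_i\Big|\le\mathbb E_{J'}\prod_{i\in I}\sigma_i .
$$

Expanding $\mathbf 1\{\sigma_S=y\}=\prod_{i\in S}(1+y_i\sigma_i)/2$ then gives

$$
\Pr\nolimits_J(\sigma_S=y)\le\Pr\nolimits_{J'}(\sigma_S\equiv+1). \tag{3}
$$

**Fact A.2 (Witness trees [12, Sections 2–3]).** Fix a table of signs $R(i,j)$, for $i\in[n]$ and $j\ge0$. Start variable $i$ at $R(i,0)$. Repeatedly resample all variables of the first violated clause, using $R(i,j)$ for the $j$-th resampling of variable $i$. There is a family of finite rooted trees labelled by clauses, depending only on $\Phi$, with these properties.

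1. Each resampling step produces a tree in the family, and different steps produce different trees.
2. In a produced tree, nodes of equal depth have no variable in common. The clause at node $v$ is violated by the values $R(i,N_v(i))$, where $N_v(i)$ counts the deeper nodes containing $i$.
3. Suppose each clause meets at most $D$ others, and $p\le x(1-x)^D$ for some $x\in(0,1)$. Then the trees $\tau$ with any given root label satisfy $\sum_\tau p^{|\tau|}\le x/(1-x)$.

**Fact A.3 (Random pairings [16]).** Fix $\Delta\ge3$. Give each of $s$ vertices $\Delta$ half-edges, and pair the half-edges uniformly at random. For all large even $s$, the resulting multigraph is simple and connected with probability at least some $c_\Delta>0$.

## Appendix B. Detailed Proof for the Pattern Probability Bound

### Step 1: The shape of $g$

We use the convention $\operatorname{artanh}1=\infty$.

**Lemma B.1.** *There is $m_*\in[0,1)$ such that:*

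1. *$(\Delta-1)\operatorname{artanh}(mt)\le\operatorname{artanh}m$ for all $m\in[m_*,1]$.*
2. *$0<g(m)\le g(m_*)=\Lambda_\Delta$ for all real $m$.*
3. *$\Lambda_\Delta=g(0)$ if and only if $(\Delta-1)t\le1$.*
4. *$1+e^{-2B}<\Lambda_\Delta<2$.*

*Proof.* By the binomial theorem, $g$ is even and positive. Differentiation shows that $g'(m)$ has the sign of

$$
D(m)=(1-m)(1+mt)^{\Delta-1}-(1+m)(1-mt)^{\Delta-1}.
$$

For $m=\tanh x\in[0,1)$, this is the sign of

$$
F(x)=(\Delta-1)\operatorname{artanh}(t\tanh x)-x .
$$

We have $F(0)=0$ and $F(x)\to-\infty$ as $x\to\infty$. Moreover,

$$
F'(x)=\frac{(\Delta-1)t}{1+(1-t^2)\sinh^2x}-1
$$

is strictly decreasing for $x\ge0$. So there is $m_*\in[0,1)$ with $D>0$ on $(0,m_*)$ and $D\le0$ on $[m_*,1]$. It equals zero exactly when $(\Delta-1)t\le1$. This proves parts 1 and 3.

For $1\le m\le1/t$, both terms of $D$ are nonpositive. For $m>1/t$, we have $0<\frac{mt-1}{mt+1}\le\frac{m-1}{m+1}<1$, which again gives $D\le0$. This proves part 2.

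Finally, $g(1)=1+e^{-2B}$ and $D(1)<0$, so $\Lambda_\Delta>1+e^{-2B}$. By Cauchy–Schwarz, $(1\pm mt)^2\le(1+t)(1+m^2t)$. On $[0,1]$ the inequality with the minus sign is strict, so $\Lambda_\Delta<2$. ∎

### Step 2: A bound for arbitrary ferromagnets

Consider a loopless multigraph with edge set $E$ and couplings $J_e\ge0$. Put $t_e=\tanh J_e$, and let $E_i$ be the set of edges at vertex $i$. Call $m\in[0,1]$ *admissible* if

$$
\sum_{e\in E_i\setminus\{e_0\}}\operatorname{artanh}(mt_e)\le\operatorname{artanh}m\qquad\text{for all }i\text{ and all }e_0\in E_i .
$$

Define

$$
g_i(m)=\frac{\prod_{e\in E_i}(1+mt_e)+\prod_{e\in E_i}(1-mt_e)}{\prod_{e\in E_i}\sqrt{(1+t_e)(1+m^2t_e)}} .
$$

**Lemma B.2.** *If every $m\in[m_0,1]$ is admissible, then for every vertex set $S$,*

$$
\Pr(\sigma_S\equiv+1)\le\prod_{i\in S}g_i(m_0)^{-1}.
$$

*Proof.* For $x,y\in\{\pm1\}$, normalize the edge weights as

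$$
\psi_e(x,y)=e^{J_e(xy-1)}=\frac{1+t_exy}{1+t_e},
$$

and let $Z=\sum_\sigma\prod_e\psi_e$. Introduce two functions that also depend on $m$:

$$
u_e(x)=\frac{1+mt_ex}{\sqrt{(1+t_e)(1+m^2t_e)}},\qquad
v_e(x)=\frac{\sqrt{t_e}\,(m-x)}{\sqrt{(1+t_e)(1+m^2t_e)}} .
$$

Direct calculation gives

$$
\psi_e(x,y)=u_e(x)u_e(y)+v_e(x)v_e(y),\qquad
\partial_mu_e=-\frac{\sqrt{t_e}}{1+m^2t_e}\,v_e. \tag{4}
$$

At $m=1$, we have $u_e(x)=\psi_e(+1,x)$.

*Signs.* For $F\subseteq E$, put

$$
V_i(F)=\sum_{x=\pm1}\ \prod_{e\in E_i\cap F}v_e(x)\prod_{e\in E_i\setminus F}u_e(x).
$$

Let $j=|E_i\cap F|$. Then $V_i(F)$ is a nonnegative multiple of

$$
(1+m)^j\prod_{e\in E_i\setminus F}(1-mt_e)+(m-1)^j\prod_{e\in E_i\setminus F}(1+mt_e).
$$

For even $j$, this is nonnegative. For odd $j$, it is nonnegative whenever

$$
\sum_{e\in E_i\setminus F}\operatorname{artanh}(mt_e)\le j\operatorname{artanh}m,
$$

which follows from admissibility. Thus $V_i(F)\ge0$ for all $m\in[m_0,1]$. When $j=0$, we have $V_i(F)=g_i(m)$.

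*Expansion.* By (4), $Z=\sum_{F\subseteq E}\prod_iV_i(F)$. Let $E^\circ$ be the set of edges with no endpoint in $S$. Let $\partial S$ be the set of edges with exactly one endpoint in $S$, and write $o(e)$ for the endpoint outside $S$. Define

$$
W(m)=\sum_{\sigma_{S^c}}\ \prod_{e\in E^\circ}\psi_e\prod_{e\in\partial S}u_e(\sigma_{o(e)})=\sum_{F\subseteq E^\circ}\ \prod_{i\notin S}V_i(F).
$$

Expand $Z$ at $m=m_0$ and keep only the terms with $F\subseteq E^\circ$. This gives

$$
Z\ge W(m_0)\prod_{i\in S}g_i(m_0). \tag{5}
$$

*Interpolation.* Differentiate the first expression for $W$, then apply both identities in (4). For $m\in[m_0,1]$,

$$
W'(m)=-\sum_{e\in\partial S}\frac{\sqrt{t_e}}{1+m^2t_e}\sum_{F\subseteq E^\circ}\ \prod_{i\notin S}V_i(F\cup\{e\})\le0 .
$$

Hence $W(m_0)\ge W(1)$. Since $\psi_e(+1,+1)=1$, we have $W(1)=Z\Pr(\sigma_S\equiv+1)$. Substituting in (5) proves the lemma. ∎

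### Step 3: Proof of Theorem 4.1

Take two copies of the graph of $A$. Join each vertex $i$ to its twin by $\Delta-\deg(i)$ parallel edges, and give every edge coupling $B/\Delta$. These couplings dominate, in absolute value, the model that equals $\beta A$ on the first copy and zero elsewhere.

By (3), it suffices to bound the all-plus probability on $S$ in this $\Delta$-regular ferromagnet. There $g_i=g$ for every $i$, and every $m\in[m_*,1]$ is admissible by Lemma B.1. Lemma B.2 gives the bound $g(m_*)^{-|S|}=\Lambda_\Delta^{-|S|}$. ∎

## Appendix C. Detailed Proof for the Solution Mass Bound

The case $d=0$ is trivial, so let $d\ge1$.

**Step 1: Repairing an Ising sample.** Run the procedure of Fact A.2 with initial values $X=R(\cdot,0)\sim\pi_\beta$. Let all other table entries be uniform, independent of each other and of $X$.

Suppose a tree $\tau$ can be produced. Two of its nodes that contain the same variable $i$ have different depths, so their values of $N_v(i)$ differ. Producing $\tau$ therefore requires prescribed values in $k|\tau|$ distinct cells, which are determined by $\tau$. If $a$ of these cells are initial values, A2 bounds the probability by

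$$
\Lambda^{-a}\,2^{-(k|\tau|-a)}\le\Lambda^{-k|\tau|}.
$$

Put $p=\Lambda^{-k}$ and $x=ep$, so that $x\le1/(kd)\le1/3$. Each clause meets at most $kd-1$ others, and $x(1-x)^{kd-1}\ge x/e=p$. By Fact A.2, each clause is resampled at most $x/(1-x)\le6p$ times in expectation.

There are at most $nd/k$ clauses, and each resampling changes at most $k$ spins. So the procedure almost surely ends at some $Y\in\Omega$, and the Hamming distance satisfies

$$
\mathbb E\operatorname{dist}(X,Y)\le\eta n,\qquad \eta=6d\Lambda^{-k}\le\tfrac12 .
$$

**Step 2: From distance to mass.** Let $\nu$ be the law of $Y$, and write $\operatorname{Ent}$ for Shannon entropy. Since $\nu$ is supported on $\Omega$,

$$
-\log\pi_\beta(\Omega)\le\mathrm{KL}(\nu\|\pi_\beta)=\operatorname{Ent}(X)-\operatorname{Ent}(Y)+\mathbb E\log\frac{\pi_\beta(X)}{\pi_\beta(Y)} .
$$

The last term is at most $2B\eta n$.

The configuration $X$ is determined by $Y$ and the set of coordinates where they differ. By subadditivity and concavity, that set has entropy at most $n\eta\log(e/\eta)\le2n\sqrt\eta$. This bounds $\operatorname{Ent}(X)-\operatorname{Ent}(Y)$. The total is at most $(2B+2)\sqrt\eta\,n$. ∎

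## Appendix D. Detailed Proof for the One-Sample Error Bound

Set $c_1=\big[(B+3)\cosh^4(B+2)\big]^{-1}$. Choose $c=c(B)$ small enough that $c\le c_1(\log\lambda)/8$ and $(2B+2)\sqrt{6c}\le c_1(\log\lambda)/8$. Then Theorem 4.2 applies and gives

$$
\pi_\beta(\Omega)\ge e^{-\kappa n},\qquad\kappa\le\frac{c_1\gamma\log\lambda}{8k^2}. \tag{6}
$$

**Step 1: Few spins are blocked.** We adapt the argument of [13]. Fix an ordering of the variables and generate their values one at a time. Suppose some clause contains the current variable and all its other literals are already false. Then set the variable to satisfy the first such clause, and call the step *forced*. Otherwise draw it from $\pi_\beta$, conditioned on the earlier values.

Along a solution $\sigma$, every forced step agrees with $\sigma$. Each one replaces a factor of at most $1/\lambda$ in the chain rule by $1$. The probability of generating $\sigma$ is therefore at least $\pi_\beta(\sigma)\lambda^{\#\text{forced}}$.

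Under a uniformly random ordering, a blocked spin comes last in its critical clause with probability $1/k$, and it is then forced. Jensen's inequality gives

$$
\sum_{\sigma\in\Omega}\pi_\beta(\sigma)\lambda^{b(\sigma)/k}\le1 .
$$

Thus $\mathbb E_{\mu_\beta}\lambda^{b/k}\le e^{\kappa n}$. By (6) and the inequalities of Jensen and Markov,

$$
\mathbb E_{\mu_\beta}b\le\frac{k\kappa n}{\log\lambda}\le\frac nk,\qquad
\mu_\beta\Big(b\ge\frac{c_1\gamma n}4\Big)\le e^{-c\gamma n/k}. \tag{7}
$$

**Step 2: Local fields are large.** We first show that every Ising model whose coupling matrix $J$ has width at most $w$ satisfies

$$
\mathbb E_J\langle a,\sigma\rangle^2\ge\frac{\|a\|^2}{(1+w)\cosh^4w}\qquad\text{for all }a\in\mathbb R^n. \tag{8}
$$

Let $\xi_j=\sigma_j-\tanh((J\sigma)_j)$, which has mean zero given the other spins. Then $\mathbb E\sigma_i\xi_j=0$ for $i\ne j$, and

$$
\mathbb E\sigma_j\xi_j=\mathbb E\xi_j^2\in[\cosh^{-2}w,\,1].
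$$

For $i\ne j$, deleting the $i$-th term of $(J\sigma)_j$ changes $\xi_j$ by at most $|J_{ij}|$ and leaves a function that does not depend on $\sigma_i$. So $|\mathbb E\xi_i\xi_j|\le|J_{ij}|\,\mathbb E|\xi_i|\le|J_{ij}|$. It follows that

$$
\mathbb E\langle a,\sigma\rangle\langle a,\xi\rangle\ge\frac{\|a\|^2}{\cosh^2w},\qquad\mathbb E\langle a,\xi\rangle^2\le(1+w)\|a\|^2 .
$$

Cauchy–Schwarz gives (8).

Now let $Q=\sum_i\ell_i^2=\sigma^\top A^2\sigma$. For $u\in[0,1]$, the measure proportional to $\pi_\beta e^{-uQ}$ is an Ising model with couplings $\beta A_{ij}-2u(A^2)_{ij}$. Its width is at most $B+2$. Applying (8) to each row of $A$ gives

$$
-\frac{d}{du}\log\mathbb E_{\pi_\beta}e^{-uQ}\ge c_1\|A\|_F^2\ge c_1\gamma n .
$$

Hence $\mathbb E_{\pi_\beta}e^{-Q}\le e^{-c_1\gamma n}$. By Markov's inequality and (6),

$$
\mu_\beta(Q\le c_1\gamma n/2)\le e^{\kappa n-c_1\gamma n/2}\le e^{-c\gamma n/k}.
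$$

Combining this with (7), with probability at least $1-2e^{-c\gamma n/k}$,

$$
\sum_if_i\ell_i^2\ge Q-b\ge\frac{c_1\gamma n}{4}. \tag{9}
$$

**Step 3: The score is small.** Expectations are now under $\mu_\beta$. The derivative at $\beta$ of the objective in (2) is

$$
U=\sum_if_i\rho_i,\qquad\rho_i=\ell_i\big(\sigma_i-\tanh(\beta\ell_i)\big),\qquad|\rho_i|\le2 .
$$

On $\Omega$, the indicator $f_i$ is determined by the spins other than $i$. Given these spins and $f_i=1$, the variable $\rho_i$ has mean zero, and its two values differ by at most $2$. The formula for a covariance on a two-point space gives

$$
\mathbb EU^2=\sum_i\mathbb E[f_i\rho_iU]\le\frac12\sum_i\mathbb E\big[f_i\,|U(\sigma)-U(\sigma^i)|\big]. \tag{10}
$$

Reversing spin $i$ changes $\rho_i$ by at most $2$. It changes each other $\rho_j$ by at most $2(2+B)|A_{ij}|$. For flippable $i$, let $M_i(\sigma)$ count the spins that are blocked in $\sigma$ and flippable in $\sigma^i$. Then

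$$
|U(\sigma)-U(\sigma^i)|\le6+2B+2M_i(\sigma)+2M_i(\sigma^i).
$$

Reversing $i$ can release a blocked spin only if $i$ lies in every critical clause of that spin. Hence $\sum_if_iM_i(\sigma)\le k\,b(\sigma)$. The change of variables $\sigma\mapsto\sigma^i$ gives

$$
\mathbb E[f_iM_i(\sigma^i)]\le e^{2B}\,\mathbb E[f_iM_i(\sigma)].
$$

By (10) and (7),

$$
\mathbb EU^2\le(3+B)n+(1+e^{2B})k\,\mathbb Eb\le(4+B+e^{2B})n. \tag{11}
$$

**Step 4: Conclusion.** On the event (9), the second derivative of the objective in (2) is at most $-c_1\gamma n/(4\cosh^2B)$ throughout $[-B,B]$. The first-order optimality condition on this interval gives

$$
|\hat\beta-\beta|\le\frac{4\cosh^2B}{c_1\gamma n}\,|U| .
$$

Markov's inequality applied to (11) finishes the proof. ∎

## Appendix E. Detailed Proof for the Frozen-Energy Obstruction

### Step 1: A nearly extremal graph

**Lemma E.1.** *There is $C_0=C_0(B,\Delta)$ such that, for all large even $s$, the following exists: a connected simple graph on $s$ vertices, with two vertices of degree $\Delta-1$ and all others of degree $\Delta$, whose ferromagnet at coupling $B/\Delta$ satisfies*

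$$
\Pr(\sigma\equiv+1)\ge\frac{\Lambda_\Delta^{-s}}{C_0s}.
$$

*Proof.* Put $x_\pm=(1,\pm\sqrt t)/\sqrt{1+t}\in\mathbb R^2$. The normalized edge weight of Appendix B is $\langle x_{\sigma_i},x_{\sigma_j}\rangle$, and $\Pr(\sigma\equiv+1)=1/Z$.

For the unit vector $y=(1,m\sqrt t)/\sqrt{1+m^2t}$,

$$
\langle x_+,y\rangle^\Delta+\langle x_-,y\rangle^\Delta=g(m).
$$

As $m$ ranges over $\mathbb R$, these vectors and their negatives are dense in the unit circle. By Lemma B.1, the left side has absolute value at most $\Lambda_\Delta\|y\|^\Delta$ for every $y\in\mathbb R^2$.

Take the random pairing of Fact A.3, and let $Y\sim N(0,I_2)$. Wick's formula states that $\mathbb E\prod_a\langle w_a,Y\rangle$ is the sum, over all pairings of the vectors $w_a$, of the product of the paired inner products. Apply it to the half-edges and sum over $\sigma$:

$$
(\Delta s-1)!!\;\mathbb EZ=\mathbb E\big(\langle x_+,Y\rangle^\Delta+\langle x_-,Y\rangle^\Delta\big)^s\le\Lambda_\Delta^s\,\mathbb E\|Y\|^{\Delta s}=\Lambda_\Delta^s\,(\Delta s)!! .
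$$

Thus $\mathbb EZ\le\Delta s\Lambda_\Delta^s$. Since $Z>0$ for every pairing, Fact A.3 gives a simple connected $\Delta$-regular graph with $Z\le\Delta s\Lambda_\Delta^s/c_\Delta$. Delete an edge that lies on a cycle. This preserves connectivity and multiplies $Z$ by at most $e^{2B/\Delta}$. ∎

### Step 2: From a gadget to a hard instance

A *gadget* is an interaction matrix on $s$ spins, of width at most $1$, whose entries are nonnegative integer multiples of $1/\Delta$. It has distinct *entry* and *exit* spins, each with row sum at most $1-1/\Delta$. It also has $s_0\ge1$ *marked* spins. Let $P$ be the probability, at inverse temperature $B$, that all marked spins equal $+1$.

A *chain* consists of copies of the gadget. A *bridge* of weight $1/\Delta$ joins each exit to the next entry, and a final bridge joins the last exit to one extra spin. A chain has width at most $1$.

**Proposition E.2.** *For every gadget, there are $C_1$, $k_1$ and $\zeta\in(0,B]$ with the following property. Let $k\ge k_1$ and $d\ge C_1k^2(4e/P)^{k/s_0}$. Then arbitrarily long chains admit a satisfiable $(k,d)$-formula with*

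$$
\|\mu_\beta-\mu_{\beta'}\|_{\mathrm{TV}}\le4e^{-\zeta n}\qquad\text{for all }\beta,\beta'\in[B-\zeta,B].
$$

*Proof.* Fix an integer $L\ge2$, independent of $k$, such that

$$
P(L-1)/4\ge\log(6\Delta Ls)+2. \tag{12}
$$

*Blocks and flags.* Use $LT$ copies, divided into $T$ consecutive *blocks* of $L$ copies. Then $n=LsT+1$. Let $z_j$ be the first entry spin of block $j$, and let $z_{T+1}$ be the extra spin. We call these spins *flags* and index them cyclically modulo $T+1$.

Let $H_j$ be the energy of the copies in block $j$ together with their outgoing bridges. It depends only on the spins of that block and on $z_{j+1}$, and $H=\sum_jH_j$.

*Independence.* Describe a configuration by three kinds of coordinates:

- the spin $z_1$;
- for each copy, its spins multiplied by its entry spin;
- for each bridge, the product of its endpoints.

This is a bijective change of variables. The energy is a sum of functions of single coordinates and does not involve $z_1$. The coordinates are therefore independent under $\pi_B$, and $z_1$ is uniform. This has two consequences.

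First, call a copy *aligned* if its marked spins are all equal. Copies are aligned independently, each with probability $2P$.

Second, the pairs $(z_jz_{j+1},H_j)$, for $1\le j\le T$, are i.i.d. and independent of $z_1$. By Fact A.1, $\pi_B(z_jz_{j+1}=1)\ge1/2$. The energy $H_j$ is a multiple of $1/\Delta$ in $[-Ls,Ls]$, so it takes at most $3\Delta Ls$ values. Hence some value $H_*$ satisfies

$$
\pi_B(z_jz_{j+1}=1,\ H_j=H_*)\ge\frac1{6\Delta Ls}. \tag{13}
$$

*Cells.* Put

$$
r=\Big\lfloor\frac{k-1}{s_0}\Big\rfloor,\qquad a=\Big\lceil\frac r{P(L-1)}\Big\rceil,\qquad q=a(L-1).
$$

Take $k$ large enough that $k>Ls$ and $r/P\le q\le2r/P$. Let $T\ge k$ be any multiple of $a$. Group the blocks into *cells* of $a$ consecutive blocks. Each cell contains $q$ copies without a flag. The *window* of a cell consists of the $k-1$ consecutive flags that start at its first block.

*The formula.* We use three families of clauses.

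1. **Propagation.** For every flag $z_j$, include $z_j\vee\neg z_{j+1}\vee\dots\vee\neg z_{j+k-1}$.

2. **Freezing.** Consider each block $j$, and each assignment $y$ of its $Ls-1$ non-flag spins that gives $H_j\ne H_*$ when $z_j=z_{j+1}=+1$. Include the clause excluding $y$, extended by $\neg z_j\vee\dots\vee\neg z_{j+k-Ls}$. It has exactly $k$ literals.

3. **Penalty.** In each cell, choose a flag $z$ in its window, $r$ of its $q$ flag-free copies, and one sign for each chosen copy. For every such choice, include the clause saying that $z$ is true or some marked spin of a chosen copy differs from that copy's sign. This clause has $rs_0+1\in(k-s_0,k]$ literals. Pad it to length $k$ with other flags of the window, using all sign patterns. This leaves the constraint unchanged.

The first two families use each variable at most $k+k2^{Ls}$ times. The number of penalty clauses in a cell is at most

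$$
k\,2^{s_0}2^r\binom qr\le k\,2^{s_0}(4e/P)^r .
$$

Each variable is used by at most $k$ cells. The degree is therefore at most $C_1k^2(4e/P)^{k/s_0}$, with $C_1$ independent of $k$ and $T$.

*Solutions with all flags true.* Call this set $\Omega_0$. When all flags are true, the propagation and penalty clauses hold, and the freezing clauses say exactly that $H_j=H_*$ for all $j$. So $H=TH_*$ on $\Omega_0$. By (13),

$$
\pi_B(\Omega_0)\ge\tfrac12(6\Delta Ls)^{-T}.
$$

*Solutions with a false flag.* Call this set $\Omega_1$. By propagation, every false flag is followed by another within $k-1$ positions. Every window therefore contains a false flag. The penalty clauses then force each cell to have fewer than $r$ aligned flag-free copies.

Under $\pi_B$, these counts are independent binomials with mean $2Pq\ge2r$. Chernoff's bound gives

$$
\pi_B(\Omega_1)\le\big(e^{-Pq/4}\big)^{T/a}=e^{-P(L-1)T/4}.
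$$

*Comparison.* By (12), $\pi_B(\Omega_1)/\pi_B(\Omega_0)\le2e^{-2T}$. Since $|H|\le n/2$, replacing $B$ by $\beta$ multiplies this ratio by at most $e^{|\beta-B|n}$.

Put $\zeta=\min\{B,1/(2Ls)\}$, so that $\zeta n\le T$. For $\beta\in[B-\zeta,B]$,

$$
\mu_\beta(\Omega_1)\le2e^{-T}\le2e^{-\zeta n}.
$$

Conditioned on $\Omega_0$, the measure $\mu_\beta$ is uniform for every $\beta$. The triangle inequality proves the claim. ∎

### Step 3: Proof of Theorem 4.4

Use the graph of Lemma E.1 as a gadget, with edge weights $1/\Delta$ and all spins marked. Its two vertices of degree $\Delta-1$ are the entry and the exit. The resulting chains are connected and belong to $\mathcal G_\Delta$.

Choose $s$ so large that

$$
(4e/P)^{1/s}\le\Lambda_\Delta(4eC_0s)^{1/s}\le\Lambda_\Delta+\varepsilon/2 .
$$

For large $k$, we have $C_1k^2(\Lambda_\Delta+\varepsilon/2)^k\le(\Lambda_\Delta+\varepsilon)^k$. Proposition E.2 then applies. ∎

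## Appendix F. Proofs for the Weighted Interaction Model

### Proof of Theorem 5.1

Let $m_\infty$ be the largest solution of $m=\tanh(Bm)$, and put

$$
g_\infty(m)=2\cosh(Bm)\,e^{-B(1+m^2)/2}=e^{-B(1-m)^2/2}+e^{-B(1+m)^2/2}.
$$

Its logarithmic derivative is $B(\tanh(Bm)-m)$, so $\Lambda_\infty=g_\infty(m_\infty)$. The second expression shows that $1<\Lambda_\infty<2$.

Let $h(m)$ be the entropy of a sign with mean $m$. At $m=m_\infty$, we have $h(m)=\log(2\cosh(Bm))-Bm^2$. Therefore

$$
\log\Lambda_\infty=h(m_\infty)-\tfrac B2(1-m_\infty^2). \tag{14}
$$

By (3), it suffices to bound the all-plus probability for the couplings $J_{ij}=|\beta A_{ij}|$. For $m\in[m_\infty,1]$, convexity of $\operatorname{artanh}$ gives

$$
\sum_{e\in E_i}\operatorname{artanh}(mt_e)\le m\sum_{e\in E_i}J_e\le Bm\le\operatorname{artanh}m .
$$

So Lemma B.2 applies with $m_0=m_\infty$. It remains to show that $g_i(m_\infty)\ge\Lambda_\infty$.

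Fix $m\in[0,1]$. For $x\in[0,1)$, define

$$
\varphi(x)=\tfrac{1+m}2\log(1+mx)+\tfrac{1-m}2\log(1-mx)-\tfrac12\log\big[(1+x)(1+m^2x)\big].
$$

Concavity of the logarithm gives $\log(y+y')\ge h(m)+\frac{1+m}2\log y+\frac{1-m}2\log y'$ for all $y,y'>0$. Applying this to the numerator of $g_i$ yields

$$
\log g_i(m)\ge h(m)+\sum_{e\in E_i}\varphi(t_e).
$$

Moreover $\varphi(0)=0$, and

$$
\begin{aligned}
\frac d{dx}\Big[2\varphi(x)+(1-m^2)\operatorname{artanh}x\Big]
&=\frac{2m^2(1-x)}{1-m^2x^2}-\frac{m^2}{1+m^2x}+\frac{x-m^2}{1-x^2}\\
&=\frac{x(1-m^2)^2(1+m^2x^2)}{(1-x^2)(1-m^2x^2)(1+m^2x)}\ \ge\ 0 .
\end{aligned}
$$

Thus $\varphi(t_e)\ge-(1-m^2)J_e/2$, and $\log g_i(m)\ge h(m)-B(1-m^2)/2$. At $m=m_\infty$, the right side equals $\log\Lambda_\infty$ by (14). ∎

### Proof of Theorem 5.2

Theorems 5.1 and 4.3 give $d_k^*(\mathcal W_\gamma)\ge\lfloor c\gamma^2k^{-4}\Lambda_\infty^k\rfloor$.

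For the upper bound, fix $\varepsilon>0$. As $\Delta\to\infty$, the function $g$ in (1) converges to $g_\infty$ uniformly on $[0,1]$. Hence $\Lambda_\Delta\to\Lambda_\infty$. Choose $\Delta$ large, and then $s_0$ large, so that the fully marked gadget of Lemma E.1 on $s_0$ spins satisfies

$$
(4e/P)^{1/s_0}\le\Lambda_\infty+\varepsilon .
$$

Add disjoint pairs of unmarked spins to this gadget, each pair joined by an interaction of weight $1$. Add enough that they form at least a fraction $(1+\gamma)/2$ of its spins. This changes neither $P$ nor $s_0$.

Each added spin contributes $1$ to $\|A\|_F^2$, so all sufficiently long chains belong to $\mathcal W_\gamma$. Proposition E.2 gives $\limsup_kd_k^*(\mathcal W_\gamma)^{1/k}\le\Lambda_\infty+\varepsilon$. Letting $\varepsilon\to0$ finishes the proof. ∎

## Appendix G. Limitations

- **Subexponential factors.** We determine the base of the threshold. The upper and lower bounds still differ by a factor $e^{o(k)}$, and the impossibility result requires large $k$.
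- **Weak interactions.** The weighted threshold assumes that $\|A\|_F^2$ is linear in $n$. For fixed $k$, we do not determine it when $\|A\|_F^2=o(n)$.
- **Scope of the model.** The matrix and the formula are known, there is no external field, and only one parameter is unknown. The threshold is a worst-case statement, so particular formulas may permit learning at much larger degrees.
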